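# String Submodular Optimal Control: A Phase Transition at Backward Curvature One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Chong, Pezeshki, and Moran showed that a string submodular function of bounded backward curvature can be maximized within a constant factor over a uniform structure or a string-matroid. We consider strings generated by a finite-state, fully observed control system over $K$ stages. We determine the best approximation ratio attainable with polynomially many evaluations of the objective, up to a factor $K^{\varepsilon}$ for any fixed $\varepsilon>0$. Suppose that the backward curvature with respect to every string is at most a constant $\sigma$. Then the best ratio is $1-\sigma$ if $\sigma<1$, $K^{-1/3}$ if $\sigma=1$, and $K^{-1/2}$ if $\sigma>1$. The transition occurs in a window of width $K^{-1/3}$ around $\sigma=1$. The guarantees are achieved by a randomized polynomial-time algorithm and hold against all history-dependent policies, with an arbitrarily small additive error when the system is stochastic. The matching impossibility results are unconditional and already hold for a dwell-time constraint. If diminishing returns also holds for blocks of actions, the guarantee improves to $\Omega(K^{-\varepsilon})$ for every constant $\sigma$.

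## I. Introduction

### A. Background

A controller acts at stages $t=0,\dots,K-1$. At stage $t$ it observes a state $x_t$ in a finite set $X$ and takes an action $a_t$ from a nonempty subset $\mathbb A_t(x_t)$ of a finite set $\mathbb A$. The next state is drawn from a known distribution $\kappa_t(\cdot\mid x_t,a_t)$. The payoff is a function $f$ of the whole string of actions. The problem is to find a policy $\pi$ to

$$
\begin{array}{l}
\text{maximize }\ J(\pi)=\mathbb E_\pi\, f((a_0,\dots,a_{K-1}))\\
\text{subject to }\ a_t\in\mathbb A_t(x_t),\quad x_{t+1}\sim\kappa_t(\cdot\mid x_t,a_t),\quad x_0\text{ given}.
\end{array}\tag{1}
$$

Zhang *et al.* [1] studied string submodular objectives as a model for optimal control. For backward curvature at most $\sigma$, they proved that the greedy strategy achieves the ratio $(1-e^{-\sigma})/\sigma$ when every action is always available, and $1/(1+\sigma)$ on a string-matroid.

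These bounds do not extend to (1). A slightly better first action can lead to a state from which nothing more can be earned, so the greedy ratio can be arbitrarily small even for additive $f$. Exact dynamic programming, on the other hand, must remember the entire history. We ask what string submodularity and curvature can guarantee for (1) when any efficient method is allowed.

### B. Related Work

Greedy bounds for strings are developed in [1]–[3] and surveyed in [4]. Liu *et al.* [5] use curvatures to bound approximate dynamic programming schemes. Van Over *et al.* [6] allow general feasible sets, but assume that the $i$th optimal action is feasible after the first $i-1$ greedy actions. Dynamics need not have this property.

Diminishing returns can be required for single actions, as in [1], or for blocks of actions, as in [2]. A remark in [1] asserts that the first condition implies the second. Sallam *et al.* [7] gave a counterexample. We use the definition in [1] and treat the block condition separately.

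More is known when $f$ is a monotone submodular *set* function. Chekuri and Pál [8] obtained a logarithmic approximation for paths in quasi-polynomial time, and the recent preprint [9] obtains one in polynomial time. For Markov decision processes, Prajapat *et al.* [10] proved a ratio of one minus the total curvature. The work closest to ours is that of Rohwedder and Zenklusen [11], who obtain the ratio $\Omega(K^{-\varepsilon})$ in polynomial time with compact policies. These results do not cover string submodular functions. For $\sigma\ge1$, we know of no earlier guarantee for (1) beyond the order $1/K$ obtained by maximizing $\sum_t f((a_t))$.

Three of our ingredients have precedents. Remembering a few checkpoint states is in the spirit of [8] and [11]. Running exponential weights at every state is due to Even-Dar *et al.* [12]. Hiding a planted solution from a value oracle goes back to [13], and hiding it in a small perturbation of a submodular function is used in [14].

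### C. Relevance to Control

The state in (1) can record the position of a mobile sensor, an integer energy budget, the number of switches used, or the time since the last switch. Action names may include the current state, so the payoff may depend on the states visited. Thus (1) covers constraints that do not form string-matroids, as well as feedback from random transitions.

### D. Contributions

Define

$$
\rho(\sigma,K)=
\begin{cases}
1-\sigma+K^{-1/3}, & 0\le\sigma\le1,\\[2pt]
\big(K^{1/3}+\sqrt{(\sigma-1)K}\big)^{-1}, & \sigma\ge1.
\end{cases}
$$

We show that $\rho(\sigma,K)$ is the optimal ratio up to a factor $O(K^\varepsilon)$, uniformly for $\sigma$ in any fixed bounded interval. There are three regimes.

| Backward curvature | Order of $\rho(\sigma,K)$ |
|---|---|
| $\sigma\le1-K^{-1/3}$ | $1-\sigma$ |
| $1-K^{-1/3}\le\sigma\le1+K^{-1/3}$ | $K^{-1/3}$ |
| $\sigma\ge1+K^{-1/3}$ | $((\sigma-1)K)^{-1/2}$ |

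The bounds of [1] vary smoothly through $\sigma=1$, which corresponds to postfix monotonicity. With dynamics, this value becomes a critical point.

In Section III, we prove a *rotation inequality*, which allows each block of a string to be evaluated after a different history. In Section IV, we use it to achieve the ratio $\Omega(K^{-\varepsilon}\rho)$ in polynomial time, with an arbitrarily small additive error for stochastic systems.

In Section V, we show that polynomially many evaluations cannot give more than $O(\rho)$, even for deterministic systems. The main tool is a smoothing operation that turns approximate postfix monotonicity into exact postfix monotonicity.

In Section VI, we obtain the ratio $\Omega(K^{-\varepsilon})$ under block diminishing returns, with the same additive error. The two forms of diminishing returns therefore differ by a polynomial factor in approximability. Section VII gives an application.

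## II. String Submodularity, Curvature, and Policies

### A. String Submodularity

Let $\mathbb A^*$ be the set of finite strings over $\mathbb A$. We write concatenation as $MN$ or $\bigoplus_i M_i$, and write $M\preceq N$ if $M$ is a prefix of $N$. Positions start at $0$, and $M[u,v)$ consists of the letters at positions $u,\dots,v-1$. We write $M\sqsubseteq N$ if every action occurs in $N$ at least as often as in $M$, in any order.

Put $\Delta(L\mid M)=f(ML)-f(M)$. A function $f:\mathbb A^*\to\mathbb R$ with $f(\varnothing)=0$ is *string submodular* if

$$
0\le\Delta(a\mid N)\le\Delta(a\mid M)\qquad\text{for all }a\in\mathbb A\text{ and }M\preceq N .
$$

The *price* of a string $L$ after a string $P$ is

$$
p(L\mid P)=\sum_{a\text{ in }L}\Delta(a\mid P),
$$

where letters are counted with multiplicity. Telescoping and diminishing returns give

$$
\Delta(L\mid M)\le p(L\mid P)\ \text{ for }P\preceq M,\qquad p(N\mid N)\le f(N).\tag{2}
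$$

### B. Curvature

For $\sigma\ge0$, let $\mathcal F_\sigma$ be the class of string submodular functions such that

$$
f(NM)-f(M)\ge(1-\sigma)f(N)\qquad\text{for all }M,N\in\mathbb A^*.\tag{3}
$$

In the notation of [1], this says that $\sigma(M)\le\sigma$ for every string $M$ and every length limit. The classes grow with $\sigma$, and $\mathcal F_1$ consists of the postfix monotone string submodular functions.

For $\sigma\le1$, the case $|N|=1$ of (3) telescopes to $f(NM)-f(M)\ge(1-\sigma)p(N\mid\varnothing)$, which implies (3) in full. In this range, $\mathcal F_\sigma$ is therefore the class with total backward curvature at most $\sigma$, and

$$
(1-\sigma)\,p(N\mid\varnothing)\le f(N)\le p(N\mid\varnothing).\tag{4}
$$

Throughout, we put $\delta=\max\{\sigma-1,0\}$ and $c=2+\delta$. Every $f\in\mathcal F_\sigma$ satisfies

$$
f(M)\le f(NM)+\delta f(N).\tag{5}
$$

### C. Policies

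A policy may be randomized and may depend on the whole history. Let $J^*$ be the optimal value of (1). Let $F$ be the largest value $f((a))$ among actions that some policy takes with positive probability.

An algorithm receives the system explicitly and may evaluate $f$ on any string, feasible or not. Running time counts evaluations, random draws, and elementary real operations. For a deterministic system, an algorithm may equivalently return a feasible string, and $J^*$ is the largest value of such a string.

## III. Rotation and Sampling

In this section, $f\in\mathcal F_\sigma$. The first lemma uses the argument behind the string-matroid bound in [1].

**Lemma 1.** *If $M\sqsubseteq N$, then $f(M)\le cf(N)$. More generally, suppose that $M$ is random and that the expected multiplicity of each action in $M$ is at most $\lambda$ times its multiplicity in a fixed string $N$. Then $\mathbb E f(M)\le(1+\delta+\lambda)f(N)$.*

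*Proof.* By (5) and (2), $f(M)\le(1+\delta)f(N)+p(M\mid N)$. Moreover, $\mathbb E\,p(M\mid N)\le\lambda\, p(N\mid N)\le\lambda f(N)$. ∎

This proof prices every letter after the same string. The next lemma removes that restriction.

**Lemma 2 (Rotation).** *For any strings $L_1,\dots,L_k$ and $P_1,\dots,P_k$,*

$$
f(L_1\cdots L_k)\le f(P_1\cdots P_k)+\sum_{i=1}^k\big[p(L_i\mid P_i)+\delta f(P_i)\big].
$$

*Proof.* Let $Z_i=P_{i+1}\cdots P_kL_1\cdots L_i$. Then $P_iZ_i=Z_{i-1}L_i$ and $P_i\preceq Z_{i-1}$. By (5) and (2),

$$
f(Z_i)\le f(Z_{i-1}L_i)+\delta f(P_i)\le f(Z_{i-1})+p(L_i\mid P_i)+\delta f(P_i).
$$

Summing over $i$ gives the result. ∎

The definition does not provide the inequality $f(MN)\le f(M)+f(N)$. Rotation gives a substitute.

**Lemma 3.** *Suppose that $M\sqsubseteq L_1\cdots L_k$ and $|L_i|\le2^q$ for all $i$, where $q\ge0$ is an integer. Then $f(M)\le c^3(q+1)\sum_i f(L_i)$.*

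*Proof.* Rearrange each $L_i$ greedily: starting from the empty string, repeatedly append an unused letter of $L_i$ with the largest gain. Let $G_i^r$ be the prefix of this rearrangement of length $\min\{2^r,|L_i|\}$.

Consider a letter of $G_i^{r+1}$ beyond $G_i^r$. It was available at each of the first $2^r$ steps, so its price after $G_i^r$ is at most $f(G_i^r)/2^r$. There are at most $2^r$ such letters. Together with (2), this gives $p(G_i^{r+1}\mid G_i^r)\le2f(G_i^r)$. By Lemmas 2 and 1,

$$
f\Big(\bigoplus_iG_i^{r+1}\Big)-f\Big(\bigoplus_iG_i^{r}\Big)\le c\sum_if(G_i^r)\le c^2\sum_if(L_i).
$$

Each $G_i^0$ has at most one letter, so $f(\bigoplus_iG_i^0)\le\sum_if(G_i^0)\le c\sum_if(L_i)$. Sum over $r<q$ and apply Lemma 1 to $M\sqsubseteq\bigoplus_iG_i^q$. ∎

The strings $P_i$ that we use will be sparse samples of histories. Suppose that $K=b^d$ for integers $b\ge2$ and $d\ge1$. For $0\le j\le d$, divide the stages into $b^j$ consecutive *level-$j$ intervals* of length $b^{d-j}$, and let $\mathcal T_j$ be the set of their first stages. For a stage $t$, let $t_j\in\mathcal T_j$ be the first stage of the level-$j$ interval containing $t$. Thus

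$$
0=t_0\le t_1\le\dots\le t_d=t,\qquad \mathcal T_0\subseteq\mathcal T_1\subseteq\dots\subseteq\mathcal T_d .
$$

Let $0\le i\le k\le d$ and $0<\alpha\le1$. For a string $H$ of length $t<K$, define the random subsequence $\mathsf S_{i,k,\alpha}(H)$ by the following independent choices.

1. Mark each level-$k$ interval in $[0,t_i)$ with probability $b^{i-k}/2$. Keep each letter of a marked interval with probability $\alpha$, and drop the unmarked intervals.
2. Drop all letters in $[t_i,t_k)$.
3. Keep each letter in $[t_k,t)$ with probability $\alpha$.

**Lemma 4 (Sampling).** *For every string $A=(a_0,\dots,a_{K-1})$,*

$$
\sum_{u=0}^{K-1}\mathbb E\,\Delta\big(a_u\mid\mathsf S_{i,k,\alpha}(A[0,u))\big)\le\frac{4c\,b^{k-i}}{\alpha}f(A).
$$

*Proof.* Put $g=b^{k-i}$. Apply rule 1 to all level-$k$ intervals of $A$, and call the resulting subsequence $A'$. Let $E_u$ be the event that position $u$ is kept and no level-$k$ interval in $[u_i,u_k)$ is marked. There are fewer than $g$ such intervals, so $\Pr(E_u)\ge\frac{\alpha}{2g}\cdot\frac12$.

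Conditioned on $E_u$, the part of $A'$ before position $u$ is distributed as $\mathsf S_{i,k,\alpha}(A[0,u))$. Write $f(A')$ as the sum of its nonnegative gains, and retain the gain at $u$ only on $E_u$. This shows that $\mathbb Ef(A')$ is at least $\alpha/(4g)$ times the sum in the statement. Finally, $f(A')\le cf(A)$ by Lemma 1. ∎

## IV. Achievable Ratios

**Theorem 1.** *Fix $\varepsilon\in(0,1)$ and $\bar\sigma\ge1$. There are a constant $c_0>0$ and a randomized algorithm with the following property. Given a system, $\sigma\in[0,\bar\sigma]$, $f\in\mathcal F_\sigma$, and $\xi\in(0,1)$, the algorithm runs in time polynomial in $K$, $|X|$, $|\mathbb A|$, and $1/\xi$. It returns a policy $\pi$ that remembers $O(1/\varepsilon)$ past states and satisfies*

$$
\mathbb E\,J(\pi)\ge c_0K^{-\varepsilon}\rho(\sigma,K)\,(J^*-\xi F).
$$

*For deterministic systems, the term $\xi F$ can be omitted. For $\sigma<1$, a policy with $J(\pi)\ge(1-\sigma)J^*$ can also be computed in polynomial time.*

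The plan is to cut an optimal string into $K/s$ blocks and to rotate each block against a sparse sample of a simulated history. Relative to the value of the simulated policy, and ignoring factors $K^\varepsilon$, the prices contribute $s$, the samples contribute $\sqrt{K/s}+K/s^2$, and the curvature terms contribute $\delta K/s$. Balancing these terms gives the exponents. The resulting bound is additive over stages on an enlarged state space, which makes it usable by an algorithm.

### A. A Surrogate Reward

Let $d=\lceil3/\varepsilon\rceil$ and $b=\max\{2,\lceil K^{1/d}\rceil\}$. Append stages at which the only admissible action is a new null action that $f$ ignores. This preserves (3) and multiplies the horizon by at most $2^d$, so we may assume that $K=b^d$. Implied constants may depend on $\varepsilon$ and $\bar\sigma$.

Let $s=b^{d-m}$ be the least power of $b$ that is at least $\min\{K,\ K^{1/3}+\sqrt{\delta K}\}$. For $1\le j\le m$, put

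$$
i(j)=\lfloor(j-1)/2\rfloor,\qquad\lambda_j=1+b^{m-j}/s .
$$

For a string $H$ of length $t\in\mathcal T_j$, define

$$
\begin{aligned}
\phi_j(H)={}&\big(\delta+b^{1-j}+\mathbf 1[t\in\mathcal T_{i(j)}]\big)f(H)\\
&+\sum_{r=1}^db^{1-r}\,\mathbb E\,p\big(H[t_{j-1},t)\ \big|\ \mathsf S_{i(j),\,j-1,\,b^{-r}}(H)\big).
\end{aligned}
$$

The *surrogate reward* for taking action $a$ after a history $H$ of length $t$ is

$$
\psi_t(H,a)=\mathbb E\,\Delta\big(a\mid\mathsf S_{m,d,1}(H)\big)+\sum_{1\le j\le m:\ t\in\mathcal T_j}\lambda_j\phi_j(H).\tag{6}
$$

The first term is unchanged if $H$ is replaced by $H[0,t_m)$. We first bound the total surrogate reward along a single string.

**Proposition 1.** *There is a number $R=O\big(b^2(K^{1/3}+\sqrt{\delta K})\big)$ such that every string $A=(a_0,\dots,a_{K-1})$ satisfies $\sum_t\psi_t(A[0,t),a_t)\le R\,f(A)$.*

*Proof.* By Lemma 4, the first terms in (6) sum to at most $4csf(A)$.

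Fix $j$ and $r$, and abbreviate $\mathsf S=\mathsf S_{i(j),j-1,b^{-r}}$. Let $t\in\mathcal T_j$ and $u\in[t_{j-1},t)$. Then $u$ and $t$ lie in the same intervals at all levels up to $j-1$. Hence $\mathsf S(A[0,u))$ can be realized as a prefix of $\mathsf S(A[0,t))$. Each $u$ belongs to $[t_{j-1},t)$ for fewer than $b$ stages $t\in\mathcal T_j$. Diminishing returns, Lemma 4, and $j-1-i(j)\le j/2$ now give

$$
\begin{aligned}
\sum_{t\in\mathcal T_j}b^{1-r}\,\mathbb E\,p\big(A[t_{j-1},t)\mid\mathsf S(A[0,t))\big)
&\le b^{2-r}\sum_u\mathbb E\,\Delta\big(a_u\mid\mathsf S(A[0,u))\big)\\
&\le4c\,b^{2+j/2}f(A).
\end{aligned}
$$

Since $f(A[0,t))\le f(A)$, it follows that

$$
\begin{aligned}
\sum_{t\in\mathcal T_j}\phi_j(A[0,t))&\le\big(\delta b^j+b+b^{i(j)}+4cd\,b^{2+j/2}\big)f(A)\\
&\le\big(\delta b^j+6cd\,b^{2+j/2}\big)f(A).
\end{aligned}
$$

We have $b^m=K/s$, $\lambda_jb^j\le2b^m$, and $\lambda_jb^{j/2}\le b^{m/2}+b^m/s$. We may therefore take

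$$
R=4cs+2d\,\delta K/s+6cd^2b^2\big(\sqrt{K/s}+K/s^2\big).
$$

The choice of $s$ gives $K^{1/3}\le s\le b(K^{1/3}+\sqrt{\delta K})$ and $\delta K/s\le\max\{\delta,\sqrt{\delta K}\}$. This proves the stated order of $R$. ∎

### B. Bounding an Arbitrary String

Call a family of strings $(H_t)_{t\in\mathcal T_m}$ *coherent* if $|H_t|=t$ and $H_{t_j}\preceq H_t$ for all $t\in\mathcal T_m$ and $0\le j\le m$. These strings form a tree and need not be prefixes of a common string. Put

$$
\Lambda=c^3(\lceil2\log_2K\rceil+1),\qquad\Gamma=c^2(d+2)\Lambda^{d+1}.
$$

**Proposition 2.** *Let $(H_t)$ be any coherent family, and let $\Phi_j=\sum_{t\in\mathcal T_j}\phi_j(H_t)$. Then every string $A=(a_0,\dots,a_{K-1})$ satisfies*

$$
f(A)\le\sum_{u=0}^{K-1}\mathbb E\,\Delta\big(a_u\mid\mathsf S_{m,d,1}(H_{u_m})\big)+\Gamma\sum_{j=1}^m\lambda_j\Phi_j .
$$

*Proof.* If $m=0$, the samples are empty and the claim follows from (2). Assume that $m\ge1$. For $1\le j\le m$ and $t\in\mathcal T_j$, put

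$$
T_{j,t}=H_t[t_{j-1},t),\qquad W_j=\bigoplus_{t\in\mathcal T_j}T_{j,t}.
$$

By coherence, $H_t=T_{1,t_1}\cdots T_{m,t_m}$ for every $t\in\mathcal T_m$. All strings below have length at most $K^2$, so Lemma 3 applies with the factor $\Lambda$.

*Step 1: We show that*

$$
f(W_j)\le c(d+1)\Lambda^d\,\Phi_j.\tag{7}
$$

Fix $j$ and write $i=i(j)$. Let $e_r$ be the expected value of $f$ on the subsequence of $W_j$ that keeps each letter independently with probability $b^{-r}$. Thus $e_0=f(W_j)$.

Fix $1\le r\le d$. For $t\in\mathcal T_j$, let $L_t$ keep each letter of $T_{j,t}$ with probability $b^{1-r}$, and let $P_t=\mathsf S_{i,j-1,b^{-r}}(H_t)$. Make all these choices independently. Lemma 2, together with $f(P_t)\le cf(H_t)$, gives

$$
e_{r-1}\le\mathbb Ef\Big(\bigoplus_tP_t\Big)+\sum_{t\in\mathcal T_j}\big[b^{1-r}\,\mathbb E\,p(T_{j,t}\mid P_t)+c\delta f(H_t)\big].\tag{8}
$$

Write $P_t=P_t'P_t''$, where $P_t'$ comes from rule 1 and $P_t''$ from rule 3. Then $\mathbb Ef(\bigoplus_tP_t'')=e_r$. The string $P_t'$ is a subsequence of $H_{t_i}$ that contains each position with probability $b^{i-j+1-r}/2$.

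For $v\in\mathcal T_i$, let $Y_v$ be the concatenation of the $b^{j-i}$ strings $P_t'$ with $t_i=v$. Each position of $H_v$ is copied into $Y_v$ an expected $b^{1-r}/2\le1$ times. Lemma 1 gives $\mathbb Ef(Y_v)\le cf(H_v)$. Applying Lemma 3 to $\bigoplus_tP_t''$ and the strings $Y_v$, we get

$$
\mathbb Ef\Big(\bigoplus_tP_t\Big)\le\Lambda\Big(e_r+c\sum_{v\in\mathcal T_i}f(H_v)\Big).
$$

Substitute this into (8). Apart from $\Lambda e_r$, the terms on the right are distinct terms of $\Phi_j$, each multiplied by at most $c\Lambda$. Hence

$$
e_{r-1}\le\Lambda e_r+c\Lambda\Phi_j .
$$

To end the recursion, note that $|T_{j,t}|\le b^{d-j+1}$, and that each letter $a$ of $T_{j,t}$ has $f((a))\le cf(H_t)$ by Lemma 1. Therefore

$$
e_d\le b^{-d}p(W_j\mid\varnothing)\le c\,b^{1-j}\sum_{t\in\mathcal T_j}f(H_t)\le c\,\Phi_j .
$$

Unrolling the recursion proves (7).

*Step 2: We rotate the blocks of $A$.* For $t\in\mathcal T_m$, now take $L_t=A[t,t+s)$ and $P_t=\mathsf S_{m,d,1}(H_t)$. This sample keeps each letter of $H_t$ with probability $1/(2s)$. By Lemmas 2 and 1,

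$$
f(A)\le\sum_u\mathbb E\,\Delta(a_u\mid P_{u_m})+\mathbb Ef\Big(\bigoplus_tP_t\Big)+c\delta\sum_{t\in\mathcal T_m}f(H_t).\tag{9}
$$

The last term is at most $c\Phi_m$.

Let $W_j'$ consist of the letters of the strings $P_t$ that come from the factors $T_{j,t_j}$. Each $T_{j,v}$ is the $j$th factor of $b^{m-j}$ of the strings $H_t$. Lemma 1 therefore gives

$$
\mathbb Ef(W_j')\le\Big(1+\delta+\frac{b^{m-j}}{2s}\Big)f(W_j)\le c\lambda_jf(W_j).
$$

By Lemma 3 and (7),

$$
\mathbb Ef\Big(\bigoplus_tP_t\Big)\le\Lambda\sum_{j=1}^m\mathbb Ef(W_j')\le c^2(d+1)\Lambda^{d+1}\sum_{j=1}^m\lambda_j\Phi_j .
$$

Substitution into (9) completes the proof. ∎

### C. Checkpoint Policies

Define the *memory* at stage $t$ by

$$
z_t=(x_{t_1},\dots,x_{t_m},x_t).
$$

It takes at most $|X|^{d+1}$ values, and $z_{t+1}$ is determined by $t$, $z_t$, and $x_{t+1}$. A *checkpoint policy* draws $a_t$ from a distribution $\pi_t(\cdot\mid z_t)$ that gives positive probability to every admissible action. Call a trajectory, or a pair $(t,z)$, *possible* if it has positive probability under some policy. It then has positive probability under every checkpoint policy.

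For a checkpoint policy $\pi$ and a possible pair $(t,z)$, let $\mu_t^\pi(z)$ be the law under $\pi$ of $(a_0,\dots,a_{t-1})$ given $z_t=z$. Define

$$
r_t^\pi(z,a)=\mathbb E_{H\sim\mu_t^\pi(z)}\,\psi_t(H,a),\qquad
\Psi(\pi',\pi)=\mathbb E_{\pi'}\sum_tr_t^\pi(z_t,a_t),
$$

where $\pi'$ is an arbitrary policy.

**Lemma 5.** *Fix a checkpoint policy $\pi$ and a possible trajectory with states $x_t$ and memories $z_t$. There is a random coherent family such that, for every stage $u$, the string $H_{u_m}$ is distributed as the first $u_m$ letters of a sample from $\mu_u^\pi(z_u)$.*

*Proof.* Fix $1\le j\le m$ and $t\in\mathcal T_j$. Consider all admissible segments of states $x_v'$ and actions $a_v'$ that lead from $x_{t_{j-1}}$ at stage $t_{j-1}$ to $x_t$ at stage $t$.

For $v\in[t_{j-1},t)$, we have $v_i=t_i$ when $i<j$, and $v_i\in[t_{j-1},v]$ when $i\ge j$. Thus the segment and the fixed states $x_{t_1},\dots,x_{t_{j-1}}$ determine a memory $z_v'$. Give the segment the weight

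$$
\prod_{t_{j-1}\le v<t}\pi_v(a_v'\mid z_v')\,\kappa_v(x_{v+1}'\mid x_v',a_v').
$$

The segment of the given trajectory has positive weight. Draw a segment with probability proportional to its weight, and let $T_{j,t}$ be its action string. Do this independently for all pairs $(j,t)$, and put $H_t=T_{1,t_1}\cdots T_{m,t_m}$. This family is coherent, because $T_{j,t}$ is empty whenever $t\in\mathcal T_{j-1}$.

A path up to stage $u$ with memory $z_u$ consists of segments on $[u_0,u_1),\dots,[u_{m-1},u_m)$ and $[u_m,u)$. Their end states are prescribed by $x_0$ and $z_u$, and the segments can otherwise be chosen freely. The probability of the path under $\pi$ is the product of the weights above and an analogous weight for the last segment. Given $z_u$, the segments are therefore independent, and the first $m$ of them have the laws used to draw $T_{1,u_1},\dots,T_{m,u_m}$. ∎

**Proposition 3.** *For every checkpoint policy $\pi$ and every policy $\pi'$,*

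$$
J(\pi')\le\Gamma\,\Psi(\pi',\pi)\qquad\text{and}\qquad\Psi(\pi,\pi)\le R\,J(\pi).
$$

*Proof.* Fix a possible trajectory with action string $A$. Average Proposition 2 over the family of Lemma 5. For $t\in\mathcal T_m$, the string $H_t$ has law $\mu_t^\pi(z_t)$. Moreover, the first term of (6) at stage $u$ depends only on the first $u_m$ letters. We obtain $f(A)\le\Gamma\sum_tr_t^\pi(z_t,a_t)$. Averaging over the trajectories of $\pi'$ gives the first inequality.

Under $\pi$, the action $a_t$ is independent of the history given $z_t$. Hence $\Psi(\pi,\pi)=\mathbb E_\pi\sum_t\psi_t(A[0,t),a_t)$, and Proposition 1 gives the second inequality. ∎

### D. Proof of Theorem 1

We use the standard bound for exponential weights [15, Theorem 2.2]. For any $n$ reward vectors with entries in $[0,1]$ and at most $|\mathbb A|$ choices, uniform initial weights and the rate $\eta=\sqrt{8\ln|\mathbb A|/n}$ give regret at most $\sqrt{(n/2)\ln|\mathbb A|}$ against every fixed choice.

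We may assume that $F>0$ and $|\mathbb A|\ge2$. Let $B=3d(c+d)K^2F$, and let $\pi^1$ choose uniformly among the admissible actions. For $\nu=1,\dots,n$, perform the following steps.

1. For each possible $(t,z)$ and admissible $a$, draw $H\sim\mu_t^{\pi^\nu}(z)$ and one copy of each random subsequence in (6). This gives an unbiased estimate $\hat r_t^\nu(z,a)$ of $r_t^{\pi^\nu}(z,a)$.
2. Starting with $V_K^\nu=0$, compute
$$
\begin{aligned}
Q_t^\nu(z,a)&=\hat r_t^\nu(z,a)+\mathbb E\big[V_{t+1}^\nu(z_{t+1})\mid z_t=z,\ a_t=a\big],\\
V_t^\nu(z)&=\sum_a\pi_t^\nu(a\mid z)\,Q_t^\nu(z,a).
\end{aligned}
$$
3. Set $\pi_t^{\nu+1}(a\mid z)$ proportional to $\pi_t^\nu(a\mid z)\exp\big(\eta\, Q_t^\nu(z,a)/(KB)\big)$.

Return $\pi=\pi^\nu$ for a uniformly random $\nu\in\{1,\dots,n\}$.

Each iteration takes polynomial time. In particular, $(z_t,a_t)$ is a Markov chain under $\pi^\nu$, so $H$ can be drawn by computing the forward marginals and then sampling backward by Bayes' rule.

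Every value and price occurring in (6) is at most $KF$, and $\lambda_j\le2K$. Hence $0\le\hat r_t^\nu\le B$ and $0\le Q_t^\nu\le KB$. The regret bound gives, for all $t,z,a$,

$$
\sum_{\nu=1}^n\big[Q_t^\nu(z,a)-V_t^\nu(z)\big]\le KB\sqrt{n\ln|\mathbb A|}.\tag{10}
$$

Let $\pi^*$ be an optimal policy. With the estimates held fixed, telescoping gives

$$
\mathbb E_{\pi^*}\sum_t\hat r_t^\nu(z_t,a_t)-\mathbb E_{\pi^\nu}\sum_t\hat r_t^\nu(z_t,a_t)
=\mathbb E_{\pi^*}\sum_t\big[Q_t^\nu(z_t,a_t)-V_t^\nu(z_t)\big].
$$

This identity is valid for history-dependent $\pi^*$, because the law of $z_{t+1}$ given the history and $a_t$ depends only on $(t,z_t,a_t)$. Average over $\nu$ and use (10). Since the estimates are unbiased given $\pi^\nu$, taking expectations gives

$$
\mathbb E\,\Psi(\pi^*,\pi)\le\mathbb E\,\Psi(\pi,\pi)+K^2B\sqrt{\ln|\mathbb A|/n}.
$$

Take $n=\lceil(\Gamma K^2B/(\xi F))^2\ln|\mathbb A|\rceil$, which is polynomial. Proposition 3 yields

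$$
J^*-\xi F\le\Gamma R\ \mathbb E\,J(\pi).\tag{11}
$$

Since $b^2=O(K^{2\varepsilon/3})$ and $\Gamma$ is polylogarithmic in $K$, we have $\Gamma R=O\big(K^\varepsilon(K^{1/3}+\sqrt{\delta K})\big)$. This proves the bound for $\sigma\ge1$.

For $\sigma<1$, ordinary dynamic programming maximizes $\mathbb E\sum_tf((a_t))$. By (4), the resulting policy has value at least $(1-\sigma)J^*$. Returning this policy or the one above, each with probability $1/2$, gives the stated bound.

For a deterministic system, Lemma 1 gives $F\le cJ^*$. Taking $\xi=1/(2c)$ absorbs the additive term into $c_0$. ∎

## V. Matching Impossibility Results

**Theorem 2.** *Fix $\bar\sigma\ge1$. There are constants $C$ and $K_0$ with the following property. Let $K\ge K_0$ and $\sigma\in[0,\bar\sigma]$, and let $\ell$ be an integer with $2\le\ell\le K^{1/4}$. There is a deterministic system with $K^3$ states and $K^3$ actions on which every randomized algorithm making fewer than $K^{\ell-1}$ evaluations has, for some $f\in\mathcal F_\sigma$, expected approximation ratio at most*

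$$
C\ell\,\rho(\sigma,K).
$$

*For $\sigma\le1$, this bound can be replaced by $1-\sigma+C\sqrt\ell\,K^{-1/3}$.*

Constant $\ell$ covers every polynomial-time algorithm. Taking $\ell=\lceil K^\varepsilon\rceil+1$ with $\varepsilon<1/4$ shows that even $\exp(K^\varepsilon)$ evaluations give only $O(K^\varepsilon\rho)$.

The system imposes a dwell time $s$. At a stage divisible by $s$, any of the $K^3$ actions may be chosen. At every other stage, the preceding action must be repeated. The state is the preceding action. A feasible string has at most $k=\lceil K/s\rceil$ distinct letters.

For $\Omega\subseteq\mathbb A$, call a letter of $M$ *active* if it belongs to $\Omega$ and is not among the first $\ell$ distinct members of $\Omega$ to appear in $M$. Let $\#M$ be the number of distinct letters of $M$, and let $n_a(M)$ be the multiplicity of $a$. Define

$$
h_\Omega(M)=\min\Big\{K,\ \#M+\sum_{a\text{ active in }M}\big(\min\{n_a(M),s\}-1\big)\Big\},\qquad D=\ell s .
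$$

**Lemma 6.** *The following statements hold.*

*(i) $h_\Omega$ is string submodular, and all its gains are $0$ or $1$.*

*(ii) $h_\Omega(NM)\ge h_\Omega(M)-D$ for all strings $M,N$.*

*(iii) Let $|\Omega|=k$, and let $O$ be a feasible string that uses every member of $\Omega$. Then each suffix $M$ of $O$ has $h_\Omega(M)\ge|M|-D$.*

*(iv) If $\Omega$ is a uniformly random $k$-set, then $\Pr[h_\Omega(M)\ne h_\emptyset(M)]\le K^{-\ell-1}$ for every fixed string $M$.*

*Proof.* (i) Before truncation at $K$, the gain of $a$ is $1$ until $a$ first appears. Whether $a$ is active is settled at that moment. Afterward, its gain is $1$ while it is active and $n_a<s$, and is $0$ otherwise. Truncation makes all gains $0$ once the value $K$ is reached. A gain therefore never increases.

(ii), (iii) Define $g$ like $h_\Omega$, but with every member of $\Omega$ that appears counted as active. Then $g-D\le h_\Omega\le g$ and $g(NM)\ge g(M)$. Moreover, $g(M)=|M|$ for every suffix $M$ of $O$.

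(iv) If $\#M\ge K$, both values equal $K$. Otherwise they can differ only if $M$ contains $\ell+1$ members of $\Omega$. This has probability at most $K^{\ell+1}(k/K^3)^{\ell+1}\le K^{-\ell-1}$. ∎

The next lemma removes the defect $D$ in (ii). It averages over the time at which $h$ begins to read the string.

**Lemma 7 (Smoothing).** *Let $h$ be string submodular with gains at most $1$, and suppose that $h(NM)\ge h(M)-D$ for all $M,N$. Let $M^{(\tau)}$ be $M$ with its first $\tau$ letters deleted, or the empty string if $|M|\le\tau$. For every integer $w\ge1$, the function*

$$
\tilde h(M)=\frac1w\sum_{\tau=1}^w\Big[\min\{\tau,|M|\}+h(M^{(\tau)})\Big]+\frac Dw|M|
$$

*belongs to $\mathcal F_1$, and $\tilde h((a))=1+D/w$ for every action $a$.*

*Proof.* In the $\tau$th bracket, appending $a$ gains $1$ when $|M|<\tau$. Afterward, it gains the $h$-gain of $a$ at $M^{(\tau)}$, which is at most $1$ and does not increase as $M$ is extended. Each bracket is therefore string submodular, and so is $\tilde h$.

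Since $(aM)^{(\tau)}=M^{(\tau-1)}$, the sum telescopes when a letter is prepended:

$$
\tilde h(aM)-\tilde h(M)\ge\frac{h(M)-h(M^{(w)})+D}{w}\ge0 .
$$

Prepending one letter at a time proves postfix monotonicity. The value on single letters is immediate. ∎

*Proof of Theorem 2.* In each of the two cases below, we have $D\le K/2$ for large $K$. We build from $h_\Omega$ a function $f_\Omega\in\mathcal F_\sigma$, each value of which depends on at most $K$ values of $h_\Omega$. Let $\Omega$ be a uniformly random $k$-set. By symmetry, the optimal value $J^*$ of $f_\Omega$ does not depend on which $k$-set is chosen.

Fix the random choices of the algorithm and run it on $f_\emptyset$, counting its output as one more evaluation. By Lemma 6(iv), all the answers agree with those of $f_\Omega$, except with probability at most $K^{\ell-1}\cdot K\cdot K^{-\ell-1}=1/K$. When they agree, the run on $f_\Omega$ is identical. Consequently, for some $\Omega$, the expected ratio is at most

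$$
\frac{\max\{f_\emptyset(M):M\text{ feasible}\}}{J^*}+\frac1K .\tag{12}
$$

*Case 1: $\sigma\le1+K^{-1/3}$.* Put

$$
\sigma'=\min\{\sigma,1\},\qquad s=\lceil K^{1/3}\rceil,\qquad w=\lceil\sqrt{DK}\rceil\le K,\qquad\gamma=D/w,
$$

and define

$$
f_\Omega(M)=(1-\sigma')|M|+\frac{\sigma'}{1+\gamma}\,\tilde h_\Omega(M).
$$

By Lemma 7, this function is string submodular and has value $1$ on single letters. Hence $f_\Omega(N)\le|N|$, and

$$
f_\Omega(NM)-f_\Omega(M)\ge(1-\sigma')|N|\ge(1-\sigma')f_\Omega(N).
$$

Thus $f_\Omega\in\mathcal F_{\sigma'}\subseteq\mathcal F_\sigma$.

Lemma 6(iii) gives $\tilde h_\Omega(O)\ge K-D+\gamma K$, so $J^*\ge K-D$. Every feasible $M$ satisfies

$$
f_\emptyset(M)\le(1-\sigma')K+w+k+\gamma K=(1-\sigma')K+O(\sqrt\ell\,K^{2/3}).
$$

Since $D/K=O(\sqrt\ell\,K^{-1/3})$, the quantity (12) is at most $1-\sigma'+O(\sqrt\ell\,K^{-1/3})$. This proves both claims for $\sigma\le1$. For $1<\sigma\le1+K^{-1/3}$, use $\rho(\sigma,K)\ge K^{-1/3}/2$.

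*Case 2: $\delta=\sigma-1>K^{-1/3}$.* Put $s=\lceil\sqrt{\delta K}\rceil$ and

$$
f_\Omega(M)=h_\Omega(M)+\frac D\delta\,\mathbf 1[M\ne\varnothing].
$$

This function is string submodular. For nonempty $N$, Lemma 6(ii) gives

$$
f_\Omega(NM)-f_\Omega(M)\ge-D\ge-\delta f_\Omega(N).
$$

Thus $f_\Omega\in\mathcal F_\sigma$.

We have $J^*\ge K-D\ge K/2$. Every feasible $M$ satisfies $f_\emptyset(M)\le k+D/\delta=O(\ell\sqrt{K/\delta})$. Therefore (12) is $O(\ell/\sqrt{\delta K})$. Since $\sqrt{\delta K}\ge K^{1/3}$, this is $O(\ell\rho(\sigma,K))$. ∎

In particular, for fixed $\sigma<1$, the constant $1-\sigma$ in Theorem 1 cannot be improved with polynomially many evaluations.

## VI. Block Diminishing Returns

We say that $f$ has *block diminishing returns* if $\Delta(L\mid N)\le\Delta(L\mid M)$ for every string $L$ whenever $M\preceq N$. For such functions, the ratio that [11] obtains for set functions remains achievable.

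**Theorem 3.** *Fix $\varepsilon\in(0,1)$ and $\bar\sigma\ge1$. For $f\in\mathcal F_{\bar\sigma}$ with block diminishing returns and $\xi\in(0,1)$, a randomized algorithm running in time polynomial in $K$, $|X|$, $|\mathbb A|$, and $1/\xi$ returns a policy with*

$$
\mathbb E\,J(\pi)\ge c_1K^{-\varepsilon}(J^*-\xi F),
$$

*where $c_1>0$ depends only on $\varepsilon$ and $\bar\sigma$. For deterministic systems, the term $\xi F$ can be omitted.*

*Proof.* Use Section IV with $\sigma=\bar\sigma$ and $m=d=\lceil1/\varepsilon\rceil$, and replace (6) by

$$
\psi_t(H,a)=\Delta(a\mid H)+\sum_{1\le j\le d:\ t\in\mathcal T_j}\big[f(H)-f(H[0,t_{j-1}))\big].
$$

Along a single string $A$, each gain is counted once in the first term and at most $b-1$ times at each level. Hence $\sum_t\psi_t(A[0,t),a_t)\le db\,f(A)$.

Now take any coherent family, with $T_{j,t}$ as in Proposition 2. Define strings recursively by $N_{d,t}=(a_t)$ and

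$$
N_{j-1,v}=\bigoplus_{t\in\mathcal T_j:\ t_{j-1}=v}T_{j,t}N_{j,t}\qquad(v\in\mathcal T_{j-1}).
$$

Block diminishing returns and $H_vT_{j,t}=H_t$ give

$$
\begin{aligned}
\Delta(N_{j-1,v}\mid H_v)&\le\sum_t\Delta(T_{j,t}N_{j,t}\mid H_v)\\
&=\sum_t\big[f(H_t)-f(H_v)+\Delta(N_{j,t}\mid H_t)\big].
\end{aligned}
$$

Iterating yields $f(N_{0,0})\le\sum_t\psi_t(H_t,a_t)$. Since $A\sqsubseteq N_{0,0}$, Lemma 1 gives $f(A)\le c\sum_t\psi_t(H_t,a_t)$.

Proposition 3 therefore holds with $\Gamma=c$ and $R=db$. The new rewards also lie in $[0,B]$, so the same algorithm gives (11) with $\Gamma R=O(K^\varepsilon)$. The additive term is removed for deterministic systems as before. ∎

## VII. Application

Consider first-come, first-served allocation. Each action requests two distinct resources from a finite set. The request is granted if both are free, and they then remain occupied. Resources have values in $[1,W]$, and $f(M)$ is the total value occupied after the requests in $M$. The system determines which requests can be issued at each stage, for example through the location of a vehicle.

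This objective is not a monotone function of the set of stage–action pairs, because an early request can block two later ones. The results for set functions therefore do not apply directly.

**Proposition 4.** *We have $f\in\mathcal F_{1+W}$. If $W=1$, then $f$ has block diminishing returns.*

*Proof.* The gain of a request is constant until one of its resources is occupied, and is zero afterward. Thus $f$ is string submodular.

Let $U_M(S)$ be the occupied set after processing $M$ from the occupied set $S$. Starting from $S$ and from $S\cup\{v\}$, with $v\notin S$, a request is handled differently only if it is $\{v,v'\}$ with $v'\notin S$. The resulting sets then differ only in $v'$. By induction and the triangle inequality,

$$
|U_M(S)\,\triangle\,U_M(S')|\le|S\,\triangle\,S'|.
$$

Taking $S=\emptyset$ and $S'=U_N(\emptyset)$ gives $f(NM)\ge f(M)-W|S'|\ge f(M)-Wf(N)$.

For $S\subseteq S'$, the same inequality gives $|U_L(S')|-|S'|\le|U_L(S)|-|S|$. When $W=1$, this is block diminishing returns. ∎

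For $W=1$, Theorem 3 gives the ratio $\Omega(K^{-\varepsilon})$ on every system, with the additive error stated there. For fixed $W$, the same ratio follows by treating all values as $1$.

The example also shows how the block property can fail within $\mathcal F_\sigma$. If resource $3$ is worth more than resource $1$, then the block $(\{1,2\},\{2,3\})$ gains more after the request $\{0,1\}$ than it gains at the start.

## VIII. Conclusion

For bounded backward curvature, we have determined the approximability of string submodular control of finite-state, fully observed systems, up to a factor $K^\varepsilon$ and an arbitrarily small additive error in the stochastic case. For fixed $\sigma$, the exponent of the loss is $0$ below curvature one, $1/3$ at curvature one, and $1/2$ above it. Under block diminishing returns, it is $0$ throughout. It remains open whether the factor $K^\varepsilon$ in Theorem 1 can be removed, and what the optimal ratio is when $\sigma$ is unbounded.

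## References

[1] Z. Zhang, E. K. P. Chong, A. Pezeshki, and W. Moran, "String submodular functions with curvature constraints," *IEEE Trans. Automatic Control*, vol. 61, no. 3, pp. 601–616, 2016; arXiv:1303.3018.

[2] M. Streeter and D. Golovin, "An online algorithm for maximizing submodular functions," in *Proc. NIPS*, 2008.

[3] S. Alaei, A. Makhdoumi, and A. Malekian, "Maximizing sequence-submodular functions and its application to online advertising," arXiv:1009.4153.

[4] Y. Liu, E. K. P. Chong, A. Pezeshki, and Z. Zhang, "Submodular optimization problems and greedy strategies: A survey," arXiv:1905.03308.

[5] Y. Liu, E. K. P. Chong, A. Pezeshki, and Z. Zhang, "A general framework for bounding approximate dynamic programming schemes," arXiv:1809.05249.

[6] B. Van Over, B. Li, E. K. P. Chong, and A. Pezeshki, "A performance bound for the greedy algorithm in a generalized class of string optimization problems," arXiv:2409.05020.

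[7] G. Sallam, Z. Zheng, J. Wu, and B. Ji, "Robust sequence submodular maximization," arXiv:2011.00542.

[8] C. Chekuri and M. Pál, "A recursive greedy algorithm for walks in directed graphs," in *Proc. FOCS*, 2005.

[9] "Group Steiner tree and directed submodular orienteering," arXiv:2612.31745, 2026.

[10] M. Prajapat, M. Mutný, M. N. Zeilinger, and A. Krause, "Submodular reinforcement learning," in *Proc. ICLR*, 2024; arXiv:2307.13372.

[11] L. Rohwedder and R. Zenklusen, "Strong and compact policies for submodular Markov decision processes via LP-based submodular orienteering," arXiv:2609.15539, 2026.

[12] E. Even-Dar, S. M. Kakade, and Y. Mansour, "Online Markov decision processes," *Mathematics of Operations Research*, vol. 34, no. 3, pp. 726–736, 2009.

[13] G. L. Nemhauser and L. A. Wolsey, "Best algorithms for approximating the maximum of a submodular set function," *Mathematics of Operations Research*, vol. 3, no. 3, pp. 177–188, 1978.

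[14] T. Horel and Y. Singer, "Maximization of approximately submodular functions," in *Proc. NIPS*, 2016.

[15] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge University Press, 2006.
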